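# How Much Redundancy Matters: A Sharp Threshold for Greedy Teaching of Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy protocol teaches the representations of a language in a fixed order, giving each one the smallest consistent witness that is still free. We determine how much redundancy it takes to make Greedy worse than the Optimal protocol. The domain has $n$ inputs, all witnesses are available, and the size of a witness is its number of examples. Suppose that each Boolean concept has at most $\lambda^n$ representations, for a fixed $\lambda$. As the optimal teaching dimension grows, the worst ratio of Greedy to Optimal, over all such languages and their orders, tends to $1$ if $\lambda<3/2$. It jumps to $3/2$ at $\lambda=3/2$, equals $6/(3+\log_{4/3}(2/\lambda))$ up to $\lambda=2$, and stays at $2$ afterwards. We also find the whole curve for any fixed number $k$ of labels, where the jump occurs at $\lambda=1+1/k$. The lower bounds come from explicit languages in which all concepts are equally redundant. The matching upper bounds rest on an entropy inequality between a random concept and a random witness for it.

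## 1 Introduction

In machine teaching, a teacher selects a set of labelled examples, the *witness*, from which a learner must recover a target. Classically the target is a concept [4]. Ferri et al. [3] pointed out that teachers and learners really handle formulas or programs, many of which denote the same concept, and proposed to teach these *representations*. Their Greedy protocol gives each representation in turn the smallest consistent witness not yet used. Their benchmark, Optimal, is the best matching of representations to consistent witnesses.

How far can Greedy be from Optimal, and is redundancy to blame? When examples may have different sizes, an unbounded gap is shown in [3]. When size is the number of examples, that paper considers two extreme cases. If all representations denote one concept, Greedy is optimal. If no two denote the same concept, a counting argument leads to a conjecture on the projections of binary matrices.

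Later work has concentrated on the second case. Håvardstun et al. [5] proved the conjecture. Simon [9] studied the bound $\lceil\log_2|C|\rceil$ on the witnesses that Greedy uses for a concept class $C$, and showed it to be tight up to a constant factor. The closest results to ours are by Simon and Telle [11]. They prove that Greedy is within a factor 2 of Optimal on a Boolean class with $n$ inputs whenever Optimal needs at most $n/5$ examples. For the class of all Boolean concepts and large $n$, they bound Greedy by $\lceil 0.83n\rceil$, while Optimal needs about $0.23n$. None of these comparisons covers redundant languages.

We determine the asymptotic worst case for every exponential rate of redundancy, with size measured by the number of examples. Let $\rho_2(\lambda)$ be the limiting worst ratio of Greedy to Optimal over ordered Boolean languages with at most $\lambda^n$ representations per concept. Theorem 7 shows that

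$$
\rho_2(\lambda)=
\begin{cases}
1 & \text{if } 1\le\lambda<3/2,\\[1mm]
\dfrac{6}{3+\log_{4/3}(2/\lambda)} & \text{if } 3/2\le\lambda\le 2,\\[2mm]
2 & \text{if } \lambda\ge 2.
\end{cases}
$$

Thus Greedy tolerates exponentially many synonyms, and then deteriorates abruptly. The language at the threshold is simple. Write each Boolean concept $\lfloor 0.9\,(3/2)^n\rfloor$ times, in lexicographic order. Optimal teaches everything with $2n/3+O(\sqrt n)$ examples, whereas Greedy uses all $n$ inputs and still runs out of witnesses. At the other end of the curve, two concepts already give the worst possible ratio 2, although Greedy is optimal on one.

The harder part, in Section 3, is to show that no language does the same damage with exponentially less redundancy. The theorem of [5] bounds the number of witnesses of one size in terms of the number of concepts. We need instead to compare the numbers of witnesses of different sizes. We show that they grow geometrically with the size whenever the witnesses can be shared out among the concepts with a small enough load on each. Entropy is a standard tool for projections [1, 2], and maximizing entropy over couplings is also a known device (see, e.g., [8]). We have not found the resulting growth bound in the literature.

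Section 4 gives the matching languages. All proofs allow a fixed number $k\ge2$ of labels, as is natural when examples are input/output pairs. Section 5 discusses the scope of the results.

## 2 Machine Teaching definitions

Fix $k\ge2$ and the label set $Y=\{0,\dots,k-1\}$. Logarithms are in base 2 unless marked. Constants in $O(\cdot)$, and the meaning of "large", may depend on $k$, and on $\lambda$ where it appears.

A *concept* on $n$ inputs is a vector $c\in Y^n$. A *language* is a finite nonempty set $R$ of representations, each $r\in R$ denoting a concept $[r]$. Its *multiplicity* $\mu(R)$ is the largest number of representations of one concept.

A *witness* is a vector $w\in(Y\cup\{*\})^n$, where $*$ marks an input that is not shown. Its *size* $|w|$ is the number of entries other than $*$. The empty witness is allowed. A witness $w$ is *consistent* with $c$, and with every representation of $c$, if $w_i\in\{*,c_i\}$ for all $i$. It is consistent with a set $S$ of concepts or representations if it is consistent with some member of $S$. We write $m_t(S)$ for the number of witnesses of size $t$ consistent with $S$. This is the projection sum of [3, 5].

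**Optimal.** A language is *teachable* if its representations can be given distinct consistent witnesses. The least possible maximum size in such an assignment is $\mathrm{Opt}(R)$. This is Optimal-1 in [3] and, for concept classes, the saturating matching number of [10]. We consider only teachable languages, so $\mu(R)\le2^n$ and $|R|\le(k+1)^n$. If $d=\mathrm{Opt}(R)$, then

$$|S|\le\sum_{\tau=0}^{d}m_\tau(S)\qquad\text{for every }S\subseteq R.\tag{1}$$

**Greedy.** A language comes with an arbitrary total order on $R$, and with a total order on witnesses in which smaller witnesses come first. Greedy goes through $R$ in order and gives each representation the earliest unused consistent witness. If there is none, the representation is dropped. Going through the witnesses instead gives the same matching [3, Theorem 1].

Let $\mathrm{Gr}(R)$ be the largest size that Greedy uses. A representation is dropped only when its witness of size $n$ is taken, so in that case $\mathrm{Gr}(R)=n$. Hence we always have $\mathrm{Opt}(R)\le\mathrm{Gr}(R)\le n$.

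Let $S_t$ be the set of representations that do not receive a witness of size at most $t$. It is nonempty for $t<\mathrm{Gr}(R)$. Every witness of size $t$ consistent with $S_t$ must have gone to some other representation, so

$$m_t(S_t)\le|S_{t-1}\setminus S_t|\qquad(t\ge1).\tag{2}$$

This is the counting step of [3], and it is all that our upper bounds use about Greedy.

**The ratio.** For $\lambda\ge1$, define

$$\rho_k(\lambda)=\limsup_{d\to\infty}\ \sup\left\{\frac{\mathrm{Gr}(R)}{d}\ :\ \mathrm{Opt}(R)=d,\ \mu(R)\le\lambda^n\right\},$$

where the supremum ranges over all $n$, all teachable languages on $n$ inputs, and both orders.

The answer is expressed through a function $\ell$ on $[0,1]$. Put $\ell(1)=0$ and

$$\ell\Big(\frac{j}{j+1}\Big)=\log\frac{j+1}{j}\qquad(j=1,2,\dots).$$

Interpolate linearly between consecutive points, and extend the first segment down to $0$. The points lie on the convex curve $\log(1/x)$. Thus $\ell$ is continuous, convex and decreasing, with slopes between $-6\log(4/3)>-5/2$ and $-1$. For $1<\lambda\le2$, let $\delta(\lambda)\in[1/2,1)$ be the solution of $\ell(\delta)=\log\lambda$.

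## 3 Formal comparisons

We start with the entropy inequality. Write $H$ for Shannon entropy and $U_{-i}$ for the vector $U$ without its $i$th entry.

**Theorem 1.** *Let $Z$ be a random concept and $U$ a random witness that is always consistent with $Z$. Their joint distribution can be changed, keeping both marginals and the consistency, so that*

$$H(U)-H(Z)\ \ge\ \sum_{i=1}^n\big(H(U_i\mid U_{-i})-H(Z_i\mid U_{-i})\big).$$

*Proof.* The admissible joint distributions form a nonempty compact set. Choose one that maximizes $H(U,Z)$.

Fix $i$. Form $U'$ from $U$ by drawing its $i$th entry afresh from the conditional distribution of $U_i$ given $(U_{-i},Z_i)$. Then $(U',Z_i)$ has the same distribution as $(U,Z_i)$, so the pair $(U',Z)$ is admissible. Its entropy is $H(U_{-i},Z)+H(U_i\mid U_{-i},Z_i)$. By maximality,

$$H(U_i\mid U_{-i},Z)\ge H(U_i\mid U_{-i},Z_i).$$

The chain rule, and the fact that conditioning does not increase entropy, now give

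$$H(U\mid Z)\ge\sum_iH(U_i\mid U_{-i},Z_i),\qquad H(Z\mid U)\le\sum_iH(Z_i\mid U_{-i},U_i).$$

Subtract the second inequality from the first. The left side becomes $H(U)-H(Z)$. On the right, the $i$th term equals $H(U_i\mid U_{-i})-H(Z_i\mid U_{-i})$, by expanding $H(U_i,Z_i\mid U_{-i})$ in both orders. ∎

Say that a set $P$ of concepts has *load at most $L$ on the sizes $[s,t]$* if each witness consistent with $P$, of size between $s$ and $t$, can be assigned to a consistent concept of $P$ so that no concept receives more than $L$ witnesses. A small load forces the projection sums to grow.

**Theorem 2.** *Let $1\le h\le t\le n$ be integers and let $\eta>0$. Suppose that a nonempty set $P$ of concepts has load at most $L$ on $[t-h,t]$, where*

$$\log L<n\,\ell(t/n)-6\eta n-(3+\log k)\,n\,2^{-\eta h}.$$

*Then $m_{t-h}(P)<2^{-\eta h}m_t(P)$.*

*Proof.* Suppose that $m_{t-h}(P)\ge2^{-\eta h}m_t(P)$, and put $z=2^{-2\eta}$. Draw $U$ from the witnesses consistent with $P$ of size in $[t-h,t]$, with probability proportional to $z^{|U|}$. Then

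$$p:=\Pr(|U|=t)\le z^h\,\frac{m_t(P)}{m_{t-h}(P)}\le2^{-\eta h}.$$

Let $Z$ be the concept to which $U$ is assigned. As $Z$ is a function of $U$, we have $H(U)-H(Z)=H(U\mid Z)\le\log L$. Now change the joint distribution as in Theorem 1. This does not affect $H(U)-H(Z)$, and $Z$ still lies in $P$.

Fix $i$ and a value $y$ of $U_{-i}$ of positive probability. Write

$$D=H(U_i\mid U_{-i}=y)-H(Z_i\mid U_{-i}=y),\qquad s=\Pr(U_i\ne*\mid U_{-i}=y).$$

Let $j\in\{1,\dots,k\}$ be the number of labels taken at input $i$ by the concepts of $P$ consistent with $y$. Given $y$, the entropy of $Z_i$ is at most $\log j$. We define a number $B\in[0,1]$ in each of three cases.

(a) *$t-h\le|y|<t$.* Here $U_i$ equals $*$ with probability $1/(1+jz)$, and each of the $j$ labels with probability $z/(1+jz)$. Its entropy is therefore at least $\log(1+jz)\ge\log(j+1)-2\eta$. Put $B=j/(j+1)$, so that $D\ge\ell(B)-2\eta$. Also $1-B\ge z/(1+jz)=z(1-s)$, which gives $B\le s+1-z$.

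(b) *$|y|=t-h-1$.* Here $U_i$ must be a label, so $U_i=Z_i$. Thus $D=0$ and $s=1$. Put $B=1$.

(c) *$|y|=t$.* Here $U_i=*$, so $D\ge-\log k$. Put $B=1$. For each $i$, this case has probability at most $p$.

Let $I$ be the indicator of case (c). In all three cases,

$$D\ge\ell(B)-2\eta-I\log k,\qquad B\le s+(1-z)+I.$$

Average over $y$ and over a uniformly random $i$. The average of $s$ is $\mathbb E|U|/n\le t/n$, and $1-z\le1.4\eta$. So the average $\bar B$ of $B$ is at most $t/n+1.4\eta+p$. Theorem 1, Jensen's inequality and the bound on the slopes of $\ell$ give

$$\frac{\log L}{n}\ \ge\ \ell(\bar B)-2\eta-p\log k\ \ge\ \ell(t/n)-5.5\eta-(2.5+\log k)\,p.$$

This contradicts the hypothesis on $L$. ∎

A set of representations may have few witnesses in total and still force a large load on some of its concepts. Deleting a few representations repairs this.

**Theorem 3.** *Let $S\subseteq R$, let $t\le n$, and let $K$ be a positive integer. There is $S'\subseteq S$ with $|S\setminus S'|\le m_t(S)/K$ such that, for every $h\le t$, the concepts denoted in $S'$ have load at most $K\mu(R)(n+1)^h$ on $[t-h,t]$.*

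*Proof.* Choose $S'\subseteq S$ to maximize $K|S'|-m_t(S')$. Comparing with $S$ gives $K|S\setminus S'|\le m_t(S)$.

Let $V$ be any set of witnesses of size $t$ consistent with $S'$. Let $N(V)$ be the set of members of $S'$ consistent with some witness in $V$. Deleting $N(V)$ from $S'$ lowers $m_t$ by at least $|V|$, so maximality gives $|V|\le K|N(V)|$. By Hall's theorem [6], applied to $K$ copies of each representation, the witnesses of size $t$ can be assigned to consistent members of $S'$, at most $K$ to each. Each concept then receives at most $K\mu(R)$.

A smaller witness consistent with $S'$ extends to one of size $t$ that is consistent with $S'$. Assign it to the same concept as its extension. A witness of size $t$ contains at most $\sum_{i\le h}\binom ti\le(n+1)^h$ witnesses of size at least $t-h$, and the bound follows. ∎

We can now bound from below the redundancy of any language on which Greedy performs badly.

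**Theorem 4.** *Let $R$ be a teachable language on $n$ inputs, and let $d=\mathrm{Opt}(R)$. If $\mathrm{Gr}(R)>d+2\lceil kn^{2/3}\rceil$, then*

$$\log\mu(R)\ \ge\ n\cdot\max\{\ell(d/n),\ \log(1+1/k)\}-O(n^{2/3}).$$

*Proof.* We may assume that $n$ is large. Put

$$\mu=\mu(R),\qquad g=\lceil kn^{2/3}\rceil,\qquad h=\lceil\sqrt n\,\rceil,\qquad\eta=n^{-1/3},\qquad\kappa=(k+1)^{n/g}.$$

Since $k^2\ge2\log(k+1)$, we have $\kappa\le2^{\eta g/2}$.

*Choosing a size.* We have $|S_{d+g}|\le(k+1)^n$ and $|S_{d+2g}|\ge1$. So some $t$ with $d+g<t\le d+2g$ satisfies $|S_{t-1}|\le\kappa|S_t|$. Write $S=S_t$. By (2),

$$m_t(S)\le\kappa|S|.\tag{3}$$

We claim that $\log\mu\ge n\,\ell(t/n)-7n^{2/3}$. Suppose otherwise. We will find a subset of $S$ that violates (1).

*Descending to smaller sizes.* We build sets

$$S=A_{t-h+1}\supseteq A_{t-h}\supseteq\dots\supseteq A_0,$$

deleting at most $|S|/(2n)$ representations at each step, such that

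$$m_\tau(A_\tau)\le2^{-\eta(t-\tau)}\,m_t(S)\qquad(0\le\tau\le t-h).\tag{4}$$

There are at most $n$ steps, so each set has at least $|S|/2$ members.

Suppose that $A_{\tau+1}$ has been built. Let $\sigma=\tau+h$ if $\tau+h\le t-h$, and let $\sigma=t$ otherwise. Then $h\le\sigma-\tau<2h$. Moreover,

$$m_\sigma(A_{\tau+1})\le2^{-\eta(t-\sigma)}\,m_t(S).\tag{5}$$

This is immediate if $\sigma=t$. Otherwise it follows from (4) for $\sigma$, since $A_{\tau+1}\subseteq A_\sigma$.

Apply Theorem 3 to $A_{\tau+1}$, with size $\sigma$ and $K=\lceil2n\kappa\rceil$, and call the result $A_\tau$. By (3) and (5), at most $|S|/(2n)$ representations are deleted. The concepts of $A_\tau$ have load at most $L=K\mu(n+1)^{2h}$ on $[\tau,\sigma]$. As $\log K=O(n^{1/3})$ and $\ell$ is decreasing,

$$\log L=\log\mu+O(\sqrt n\log n)<n\,\ell(\sigma/n)-7n^{2/3}+O(\sqrt n\log n).$$

We also have $6\eta n=6n^{2/3}$ and $n2^{-\eta(\sigma-\tau)}\le n2^{-n^{1/6}}=o(1)$. Hence Theorem 2 applies on $[\tau,\sigma]$, and gives $m_\tau(A_\tau)\le2^{-\eta(\sigma-\tau)}m_\sigma(A_\tau)$. Together with (5), this proves (4).

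*The contradiction.* We have $d<t-g\le t-h$ and $d+1\le n$. By (3) and (4),

$$\sum_{\tau=0}^dm_\tau(A_0)\le n\,2^{-\eta g}\kappa|S|\le n\,2^{-\eta g/2}|S|<|S|/2\le|A_0|.$$

This contradicts (1) and proves the claim. Since $t-d\le2g$, it follows that

$$\log\mu\ge n\,\ell(d/n)-5g-7n^{2/3}.$$

*The second bound.* If $d\le kn/(k+1)$, then $\ell(d/n)\ge\log(1+1/k)$ and we are done. Otherwise $\mathrm{Gr}(R)>t_0+h$, where $t_0=\lceil kn/(k+1)\rceil$.

Let $P_u$ be the set of concepts denoted in $S_u$. As $|P_{t_0}|\le k^n$ and $|P_{t_0+h}|\ge1$, some $u$ with $t_0<u\le t_0+h$ satisfies $|P_{u-1}|\le k^{n/h}|P_u|$. Each concept has $\binom nu$ witnesses of size $u$, and each such witness is consistent with at most $k^{n-u}$ concepts. By (2),

$$|P_u|\binom nuk^{u-n}\le m_u(S_u)\le|S_{u-1}|\le\mu\,k^{n/h}|P_u|.$$

The terms $\binom n\tau k^\tau$ sum to $(k+1)^n$, the largest occurs at $\tau=t_0$, and each is at least $1/n$ times the previous one. Hence $\binom nuk^u\ge(k+1)^n(n+1)^{-h-1}$. This gives $\log\mu\ge n\log(1+1/k)-O(\sqrt n\log n)$. ∎

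The errors in Theorem 4 are measured against $n$. To bound the ratio we must also treat domains much larger than $d$. There, a comparison of consecutive sizes suffices, in the spirit of the binomial estimate in [11].

**Theorem 5.** *Fix $\lambda\ge1$. Let $R$ be a teachable language on $n$ inputs with $\mu(R)\le\lambda^n$, and suppose that $d=\mathrm{Opt}(R)$ is large.*

1. *If $\lambda<1+1/k$, then $\mathrm{Gr}(R)\le d+O(d^{2/3})$.*
2. *If $1+1/k\le\lambda\le2$, then $\mathrm{Gr}(R)\le d/\delta(\lambda)+O(d^{2/3})$.*

*In particular, $\mathrm{Gr}(R)\le2d+O(d^{2/3})$ for every teachable language with large $d$, whatever its multiplicity.*

*Proof.* Suppose first that $n\ge6d$. A witness of size $\tau$ consistent with a set $S$ has at least $n-\tau$ extensions by one example that are consistent with $S$. Hence $(\tau+1)m_{\tau+1}(S)\ge(n-\tau)m_\tau(S)$, and so $m_{\tau+1}(S)\ge2m_\tau(S)$ for $\tau<2d$. With (1), this gives, for every $S\subseteq R$,

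$$|S|\le2m_d(S),\qquad m_t(S)\ge2^{t-d-1}|S|\quad(d\le t\le2d).$$

Let $g=\lceil d^{2/3}\rceil\le d$, and suppose that $\mathrm{Gr}(R)>d+g$. By (2), we have $|S_{t-1}|\ge2^{t-d-1}|S_t|$ for $d<t<d+g$. Also by (2), $|S_{d+g-1}|\ge\binom n{d+g}\ge\binom nd$. Therefore

$$2^{(g-1)(g-2)/2}\binom nd\le|S_d|\le2m_d(R)\le2k^d\binom nd.$$

This is impossible for large $d$. So $\mathrm{Gr}(R)\le d+g$ in this case, regardless of $\lambda$.

Now let $d\le n<6d$. If the hypothesis of Theorem 4 fails, then $\mathrm{Gr}(R)\le d+O(d^{2/3})$. If it holds, then

$$\log\lambda\ge\max\{\ell(d/n),\ \log(1+1/k)\}-O(n^{-1/3}).$$

In part 1 this is impossible for large $d$. In part 2, the slopes of $\ell$ are at most $-1$, so $d/n\ge\delta(\lambda)-O(n^{-1/3})$. Thus $\mathrm{Gr}(R)\le n\le d/\delta(\lambda)+O(d^{2/3})$.

The last statement is the case $\lambda=2$, because $\mu(R)\le2^n$ always holds. ∎

## 4 Extremal languages

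### 4.1 Uniformly redundant languages

Choose integers $j_1,\dots,j_n\in\{1,\dots,k\}$ with $j_1\ge2$, and put

$$Q=\prod_{i=1}^n\{0,\dots,j_i-1\},\qquad\Lambda=\prod_{i=1}^n\Big(1+\frac1{j_i}\Big),\qquad a=\Big\lfloor\Big(1-\frac1{5k}\Big)\Lambda\Big\rfloor.$$

The language $R_Q$ has exactly $a$ representations of each concept in $Q$. Order them in any way that is nondecreasing in the label of the first input. One such order is lexicographic with consecutive copies, the arrangement of copies that [3, Theorem 3] uses to compare Greedy with the Eager protocol.

**Theorem 6.** *For large $n$, the language $R_Q$ is teachable and*

$$\mathrm{Opt}(R_Q)\le\sum_{i=1}^n\frac{j_i}{j_i+1}+2\sqrt{kn}.$$

*For every order on witnesses that puts smaller ones first, Greedy drops some representation. Hence $\mathrm{Gr}(R_Q)=n$.*

*Proof.* There are $M=\prod_i(j_i+1)=\Lambda|Q|$ witnesses consistent with $Q$.

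*Optimal.* A uniformly random one of these witnesses has independent entries. Its size has mean $\sum_ij_i/(j_i+1)$ and variance at most $n/4$. By Chebyshev's inequality, at most $M/(16k)$ of them exceed the stated bound. Call the others *short*. There are at least $a|Q|$ short witnesses.

We use a symmetry argument of the kind applied to the powerset in [7]. Let each short witness divide one unit of mass equally among the concepts of $Q$ consistent with it. Permuting the $j_i$ labels at each input $i$ preserves sizes and acts transitively on $Q$. So all concepts receive the same mass, which is at least $a$. Any $b$ concepts are therefore consistent with at least $ab$ short witnesses. Hall's theorem now matches all representations to short witnesses.

*Greedy.* Write $j=j_1$. The order splits $R_Q$ into $j$ blocks of $N=a|Q|/j$ representations, according to the first label. Call a witness *shared* if its first entry is $*$. There are $M'=M/(j+1)$ shared witnesses consistent with $Q$.

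Suppose that nothing is dropped. Let $F_b$ be the number of shared witnesses in use after $b$ blocks, with $F_0=0$. Block $b$ takes $F_b-F_{b-1}$ shared witnesses. Whenever it takes a witness that is not shared, the witness obtained by erasing the first entry is smaller and consistent, so it must already be in use. Within one block this erasure is injective. Thus the block takes at most $F_b$ witnesses that are not shared.

It follows that $N\le2F_b-F_{b-1}$, and by induction $F_j\ge(1-2^{-j})N$.

Since $\Lambda\ge(1+1/k)^n$ and $5k>4k+1$, we have $a>\frac{4k}{4k+1}\Lambda$ for large $n$. Also $(j+1)2^{-j}\le3/4$, and so

$$(1-2^{-j})\Big(1+\frac1j\Big)\ge1+\frac1{4j}\ge\frac{4k+1}{4k}.$$

Combining these bounds,

$$F_j>(1-2^{-j})\,\frac{4k}{4k+1}\Big(1+\frac1j\Big)M'\ge M'.$$

This exceeds the number of shared witnesses, a contradiction. ∎

Dropping is not essential to the lower bound. Cut the language off after the first representation that receives a witness of size $n$. Greedy then teaches everything and still uses size $n$, while neither $\mathrm{Opt}$ nor $\mu$ increases.

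### 4.2 The worst-case ratio

These languages meet the upper bound at every rate of redundancy.

**Theorem 7.** *For every fixed $k\ge2$,*

$$
\rho_k(\lambda)=
\begin{cases}
1&\text{if }1\le\lambda<1+1/k,\\
1/\delta(\lambda)&\text{if }1+1/k\le\lambda\le2,\\
2&\text{if }\lambda\ge2.
\end{cases}
$$

*In particular, $\rho_k(1+1/j)=1+1/j$ for $j=1,\dots,k$.*

*Proof.* Theorem 5 gives the upper bounds.

For the first case, recall that $\mathrm{Gr}\ge\mathrm{Opt}$. Languages with $\mu=1$ and arbitrarily large $\mathrm{Opt}$ exist, since teaching all $k^n$ concepts requires $k^n\le(kn+1)^{\mathrm{Opt}}$.

For the second case, choose $j\in\{1,\dots,k-1\}$ and $\alpha\in[0,1]$ with

$$\log\lambda=\alpha\log\frac{j+2}{j+1}+(1-\alpha)\log\frac{j+1}{j}.$$

By the definition of $\ell$,

$$\delta(\lambda)=\alpha\,\frac{j+1}{j+2}+(1-\alpha)\,\frac j{j+1}.$$

Give the first $\max\{1,\lceil\alpha n\rceil\}$ inputs $j+1$ labels, and the remaining inputs $j$ labels. Then $\mu(R_Q)\le\Lambda\le\lambda^n$. Theorem 6 gives $\mathrm{Gr}(R_Q)=n$ and $\mathrm{Opt}(R_Q)\le\delta(\lambda)n+O(\sqrt n)$. Finally, $\mathrm{Opt}(R_Q)\to\infty$, because $a\le(n+1)^{\mathrm{Opt}(R_Q)}$ and $a$ grows exponentially.

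The third case follows from $\lambda=2$. ∎

### 4.3 Boolean concepts

For $k=2$ only the first segment of $\ell$ is needed. There

$$\delta(\lambda)=\tfrac12+\tfrac16\log_{4/3}(2/\lambda),$$

which gives the formula in the introduction. The class $Q$ is a subcube with $s\ge1$ free inputs, and each concept is written $\lfloor0.9\cdot2^n(3/4)^s\rfloor$ times. Table 1 shows three cases.

| Concepts | Representations per concept | Optimal | Greedy | Limiting ratio |
|---|---|---|---|---|
| $2^n$ | $\lfloor0.9\,(3/2)^n\rfloor$ | $(2/3+o(1))\,n$ | $n$ | $3/2$ |
| $2^{n/2}$, $n$ even | $\lfloor0.9\cdot3^{n/2}\rfloor$ | $(7/12+o(1))\,n$ | $n$ | $12/7$ |
| $2$ | $\lfloor0.675\cdot2^n\rfloor$ | $(1/2+o(1))\,n$ | $n$ | $2$ |

*Table 1: Extremal Boolean languages. The values for Optimal follow from Theorems 5 and 6.*

The last row also explains why we measure redundancy by the largest multiplicity. The Redundancy score of [3] is one minus the average, over concepts, of the reciprocal of the number of representations. Append to the two-concept language one representation of each concept whose only 1 is at an input $i\ge2$. Each new concept has a private witness of size one, so neither Optimal nor Greedy changes its value. The score falls below $2/(n+1)$, while the ratio still tends to 2.

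## 5 Discussion

In the worst case, the effect of redundancy on Greedy is discontinuous. With $k$ labels there are $(k+1)^n$ witnesses for $k^n$ concepts, or $(1+1/k)^n$ per concept. At any fixed smaller exponential rate, no language and no order makes Greedy lose a constant factor asymptotically. At that rate, a lexicographic list with equally many copies of every concept already does. Beyond it, the worst languages concentrate their redundancy on fewer and fewer concepts.

Languages without redundancy lie at the bottom of the first regime. For Boolean concept classes, Theorem 5 therefore replaces the factor 2 of [11] by $1+o(1)$ as the optimum grows, with no condition on the size of the domain. For general languages the factor 2 is exact.

The results are asymptotic, and they concern a fixed number of labels and witnesses measured by cardinality. They make no prediction for the small domains, or for the bit-length sizes, in the experiments of [3]. We have not optimized the error term $O(d^{2/3})$. The lower bounds also use a particular kind of order on representations. It remains to be seen how close natural orders, such as DNF formulas listed by length, come to this worst case.

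## References

[1] P. Balister and B. Bollobás. Projections, entropy and sumsets. *Combinatorica*, 32:125–141, 2012.

[2] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43:23–37, 1986.

[3] C. Ferri, D. Garigliotti, B. A. T. Håvardstun, J. Hernández-Orallo, and J. A. Telle. When redundancy matters: Machine teaching of representations. arXiv:2401.12711, 2024.

[4] S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1):20–31, 1995.

[5] B. Håvardstun, J. Kratochvíl, J. Sunde, and J. A. Telle. On a combinatorial problem arising in machine teaching. arXiv:2402.04907, 2024.

[6] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30, 1935.

[7] F. Mansouri, H. U. Simon, A. Singla, and S. Zilles. On batch teaching with sample complexity bounded by VCD. In *NeurIPS*, 2022.

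[8] C. Nair, A. Namayandeh, and Z. Zhu. From an entropic inequality for sums in abelian groups to the theorems of Ruzsa and Plünnecke. arXiv:2610.11614, 2026.

[9] H. U. Simon. Greedy matchings in bipartite graphs with ordered vertex sets. arXiv:2402.06729, 2024.

[10] H. U. Simon and J. A. Telle. MAP- and MLE-based teaching. *Journal of Machine Learning Research*, 25:1–34, 2024.

[11] H. U. Simon and J. A. Telle. The hierarchy of saturating matching numbers. arXiv:2503.14061, 2025.
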